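\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax \let\endproof\relax
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\tr}{\mathrm{tr}}
\renewcommand{\d}{\mathrm{d}}
\allowdisplaybreaks[3]

\title{\LARGE \bf Closing the Optimality Gap of Mixture Policies for \\
Gaussian Mixture Schr\"odinger Bridges on Fine Time Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the discrete-time Schr\"odinger Bridge (SB) between nondegenerate Gaussian mixtures in $\R^n$, for a Gaussian random walk reference with $N$ steps and fixed total variance.
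Rapakoulias, Liu, and Tsiotras combine component-to-component Markov chains into a feasible policy, and bound its cost by a weighted average of the component bridge costs.
We show that, for all $N$ above a finite threshold that depends on the data, a different choice of chains lowers this bound to the optimal cost itself.
With one chain per pair of components, the mixture policy is then exactly the SB, for every admissible choice of weights.
This is an existence result, and the chains need not be Gaussian.
We also construct an explicit feasible policy from $N^{O(n)}$ Gaussian chains, whose cost exceeds the optimum by $O(N^{-1/2})$.
Finally, we prove that Gaussian chains cannot achieve a better exponent when the initial distribution is Gaussian and the terminal one is not.
\end{abstract}

\section{Introduction}

The Schr\"odinger Bridge problem asks for the smallest change to a reference process, in relative entropy, that gives it prescribed initial and terminal distributions.
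It links stochastic control with optimal transport~\cite{leonard,cgp}, and has a closed-form solution when both distributions are Gaussian.
For Gaussian mixture models (GMMs) no general formula is known.
A common remedy is to connect the components in pairs and mix the results.
This has been done for static transport~\cite{cgt,delon}, for linear systems~\cite{balci}, and for diffusions~\cite{flow,ganguly,delmoral}.

In discrete time, Rapakoulias, Liu, and Tsiotras~\cite{rlt} show that any Markov chains $p^{ij}$ joining the components, together with any coupling $\lambda$ of the mixture weights, define a feasible Markovian policy.
They ask for the cheapest policy of this form.
Their Theorem~2 bounds its cost by $\sum_{ij}\lambda_{ij}J^{\mathrm{SB}}_{ij}$, by taking each $p^{ij}$ to be the SB between its two components, whose cost is $J^{\mathrm{SB}}_{ij}$.
Later work shows that this choice is optimal when the component label is counted as part of the state~\cite{ganguly,delmoral}.
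For the original problem, Huang~\cite{huang} shows in continuous time that its error can grow linearly with the separation of the components, even after Markovian projection.
These results leave open whether the loss is caused by the mixture form of the policy or by the choice of the chains.

In this paper, we show that on fine time grids the loss is caused entirely by the choice of the chains.
We take a Gaussian random walk reference with $N$ steps and fixed total variance, and write $J^*$ for the optimal cost over all feasible processes.
For any two nondegenerate GMMs and all sufficiently large $N$, there are chains $p^{ij}$ for which the policy of~\cite{rlt} is the SB itself, for every $\lambda$ (Theorem~\ref{thm:exact}).
The bound $\sum_{ij}\lambda_{ij}J^{\mathrm{SB}}_{ij}$ is thus replaced by $J^*$, which is the best possible.
The threshold on $N$ is not explicit, and it necessarily depends on the mixtures.

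The chains of Theorem~\ref{thm:exact} are built from the SB, so they do not give a way to compute it.
We therefore also study Gaussian chains, which keep the kernels of the policy in closed form.
Allowing several chains per pair of components, and replacing the linear program of~\cite{rlt} by one finite entropic transport problem, we obtain an exactly feasible policy of cost $J^*+O(N^{-1/2})$ (Theorem~\ref{thm:upper}).
Under a nondegeneracy condition, which holds for every problem from a Gaussian to a non-Gaussian GMM, the exponent $1/2$ is optimal for Gaussian chains, and the excess cost of the choice in~\cite{rlt} stays bounded away from zero (Theorem~\ref{thm:lower}).

Both constructions use the fact that the policy depends only on the laws of consecutive pairs of states.
These laws leave enough freedom for a process to forget its Gaussian noise completely in $O(\sqrt N)$ steps.

\section{Preliminaries}

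\subsection{The Discrete-Time Bridge}

Let $q$ be the random walk $x_{k+1}=x_k+\sqrt\epsilon\,w_k$, $w_k\sim\N(0,I_n)$, with $N$ steps.
We keep $T=\epsilon N$ fixed.
The cost of a path law $p$ is $J(p)=\KL(p\|q)$, where $q$ is started from $p_0$.
We call $p$ feasible if $p_0=\rho_0$ and $p_N=\rho_T$.

\begin{assumption}\label{as}
The densities $\rho_0,\rho_T$ are continuous and positive, and $-\log\rho_t(x)=V_t(x)+o(|x|^2)$ as $|x|\to\infty$, for $t\in\{0,T\}$.
Here $V_t$ is continuous, positive away from the origin, and satisfies $V_t(sx)=s^2V_t(x)$ for $s\ge0$.
\end{assumption}

All GMMs in this paper have positive weights and positive definite covariances $\Sigma^i$.
They satisfy Assumption~\ref{as} with $V(x)=\frac12\min_i x\cdot(\Sigma^i)^{-1}x$.
We write $h$ for differential entropy, $\MI$ for mutual information, and $\|\cdot\|_2$ for the $L^2$ norm of a random vector.
The positive constants $c,C$ may change from line to line and never depend on $N$.

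We use the following standard facts~\cite{leonard,rt,nutz}.
For a coupling $\gamma$ of $\rho_0,\rho_T$ and $(Y,Y')\sim\gamma$, the divergence of $\gamma$ from $\rho_0(x)\N(y;x,TI_n)$ is
\begin{equation*}
S_T(\gamma)=\frac{\|Y-Y'\|_2^2}{2T}+\MI(Y;Y')+\frac n2\log(2\pi T)-h(\rho_T).
\end{equation*}
The optimal cost is $J^*=\min_\gamma S_T(\gamma)$, which does not depend on $N$.
The unique minimizer has the density
\begin{equation}\label{plan}
\gamma^*(x,y)=\rho_0(x)\rho_T(y)\,e^{x\cdot y/T-\varphi(x)-\psi(y)},
\end{equation}
where the potentials are finite almost everywhere and satisfy
\begin{subequations}\label{system}
\begin{align}
\varphi(x)&=\log\int e^{x\cdot y/T-\psi(y)}\rho_T(y)\,\d y,\\
\psi(y)&=\log\int e^{x\cdot y/T-\varphi(x)}\rho_0(x)\,\d x.
\end{align}
\end{subequations}
The SB $p^*$ is a Markov chain. It is the law of
\begin{equation}\label{pstar}
x_k=\ell_{k\epsilon}(U)+B_{k\epsilon},\quad \ell_t(U)=(1-\tfrac tT)Y+\tfrac tT Y',
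\end{equation}
where $U=(Y,Y')\sim\gamma^*$ and $B$ is an independent Brownian bridge on $[0,T]$.
Each coordinate of $B_t$ has variance $\sigma_t^2=t(T-t)/T$.

We use \eqref{system} to define $\varphi,\psi$ at every point.
They are convex and finite almost everywhere, hence finite everywhere and bounded below by affine functions.
By \eqref{system}, they are then smooth and grow at most quadratically.
By convexity, their gradients grow at most linearly.
Since $\log(\d p^*/\d q)$ is the sum of an integrable function of $x_0$ and one of $x_N$, every feasible $p$ satisfies
\begin{equation}\label{pyth}
J(p)=J^*+\KL(p\|p^*).
\end{equation}

\subsection{Mixture Policies}

Given finitely many Markov chains $p^z$ and probability weights $\omega_z$, the \emph{mixture policy} of~\cite{rlt} is the Markov chain $p$ with $p_0=\sum_z\omega_zp_0^z$ and
\begin{equation}\label{policy}
p_{k+1|k}(x'|x)=\frac{\sum_z\omega_z\,p_k^z(x)\,p^z_{k+1|k}(x'|x)}{\sum_z\omega_z\,p_k^z(x)}.
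\end{equation}
By induction on $k$, the laws of its consecutive pairs $(x_k,x_{k+1})$, which we call its \emph{pair laws}, are
\begin{equation}\label{pairs}
p_{k,k+1}=\sum_z\omega_z\,p^z_{k,k+1}.
\end{equation}
Any sequence of pair laws whose shared marginals agree determines a unique Markov chain.

Now write the boundary densities as mixtures with positive weights,
\begin{equation}\label{mix}
\rho_0=\sum_{i=1}^{N_1}\alpha^i\mu^i,\qquad \rho_T=\sum_{j=1}^{N_2}\beta^j\nu^j,
\end{equation}
and let $\Lambda$ be the set of nonnegative matrices with row sums $\alpha^i$ and column sums $\beta^j$.
If $p^{ij}$ goes from $\mu^i$ to $\nu^j$ and the weights are $\lambda\in\Lambda$, then $p$ is feasible~\cite[Theorem~1]{rlt}.
If the $p^{ij}$ are the component SBs, then~\cite[Theorem~2]{rlt}
\begin{equation}\label{old}
J(p)\le\sum_{ij}\lambda_{ij}J_{ij}^{\mathrm{SB}}.
\end{equation}
Like $J^*$, the right side does not depend on $N$.

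\subsection{Gaussian Sequences with Independent Endpoints}

The next lemma is a special case of the matrix completion theorem for cycles of Barrett, Johnson, and Tarazaga~\cite{bjt}.
We include a construction, since it is part of our policies.

\begin{lemma}\label{lem:rot}
Let $\theta_1,\dots,\theta_m\in[0,\pi/2]$ have sum at least $\pi/2$.
There are jointly Gaussian $g_0,\dots,g_m\sim\N(0,1)$ with $\E[g_{k-1}g_k]=\cos\theta_k$, such that $g_0$ and $g_m$ are independent.
\end{lemma}
\begin{proof}
Let $e,e',e_1,\dots,e_m$ be independent $\N(0,1)$ variables.
Put $s_k=\theta_1+\dots+\theta_k$, and let $l$ be the first index with $s_l\ge\pi/2$.
For $k<l$, set $g_k=e\cos s_k+e'\sin s_k$.
Since $0\le\cos\theta_l\le\sin s_{l-1}$, there is $b\in[0,1]$ with $b\sin s_{l-1}=\cos\theta_l$.
Set $g_l=be'+\sqrt{1-b^2}\,e_l$, and $g_k=g_{k-1}\cos\theta_k+e_k\sin\theta_k$ for $k>l$.
The correlations are as required, and $g_m$ does not involve $g_0=e$.
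\end{proof}

\section{The Exact Bridge as a Mixture Policy}

In this section we split the pair laws of $p^*$ into $N_1$ parts.
Part $i$ will start from $\alpha^i\mu^i$, and at the middle of the horizon it will be the constant fraction $\alpha^i$ of the marginal of $p^*$.
The state then carries no information about $i$, so this label can be paired with $j$ in any way.
Assumption~\ref{as} is in force, and all constants in this section depend only on $\rho_0$, $\rho_T$, and $T$.

\subsection{Expansion over $O(\sqrt N)$ Steps}

We begin with a technical estimate on the tails of $\gamma^*$.

\begin{lemma}\label{lem:tail}
There is $c_0>0$ such that, for each $\eta\in(0,1)$, some constant $C_\eta$ satisfies
\begin{equation*}
\log\frac{\gamma^*((1-\eta)u)}{\gamma^*(u)}\ge c_0\eta|u|^2-C_\eta\quad\text{for all }u\in\R^{2n}.
\end{equation*}
\end{lemma}
\begin{proof}
For $r\ge1$, the functions $\varphi_r(x)=r^{-2}\varphi(rx)$ and $\psi_r(y)=r^{-2}\psi(ry)$ are convex and locally uniformly bounded.
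Every sequence $r\to\infty$ therefore has a subsequence along which they converge locally uniformly.
The limits $\Phi,\Psi$ vanish at the origin, and they are nonnegative because $\varphi,\psi$ have affine minorants.
By \eqref{system},
\begin{equation*}
e^{r^2\varphi_r(x)}=r^n\!\int e^{r^2[x\cdot y/T-\psi_r(y)+r^{-2}\log\rho_T(ry)]}\,\d y.
\end{equation*}
The bracket converges locally uniformly in $y$, and is at most $C_x-c|y|^2$ for all $r\ge1$.
Laplace's principle, applied here and to the second equation, gives
\begin{subequations}\label{limit}
\begin{align}
\Phi(x)&=\max_y\,[x\cdot y/T-\Psi(y)-V_T(y)],\label{lima}\\
\Psi(y)&=\max_x\,[x\cdot y/T-\Phi(x)-V_0(x)].\label{limb}
\end{align}
\end{subequations}

We first show that, for $x\ne0$, some maximizer $y$ in \eqref{lima} has $V_T(y)<V_0(x)$.
Let $y_s$ be a maximizer for the point $sx$.
These points are bounded, so along a sequence $s\uparrow1$ they converge to a maximizer $y$ for $x$.
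Testing \eqref{lima} with $y_s$ and \eqref{limb} with $sx$ yields
\begin{align*}
\Phi(x)&\ge\Phi(sx)+(1-s)\,x\cdot y_s/T,\\
\Psi(y)&\ge s\,x\cdot y/T-\Phi(sx)-s^2V_0(x).
\end{align*}
Since $V_T(y)=x\cdot y/T-\Phi(x)-\Psi(y)$, we obtain
\begin{equation*}
\frac{V_0(x)-V_T(y)}{1-s}\ge(1+s)V_0(x)-\frac{x\cdot(y-y_s)}{T}.
\end{equation*}
The right side tends to $2V_0(x)>0$, which proves the assertion.
Symmetrically, for $y\ne0$, some maximizer $x$ in \eqref{limb} has $V_0(x)<V_T(y)$.

Next, let $(\Phi',\Psi')$ be another subsequential limit.
On the disjoint union of two copies of $\R^n$, define $(D,V)=(\Phi-\Phi',V_0)$ on the first copy and $(D,V)=(\Psi'-\Psi,V_T)$ on the second.
For $x\ne0$ in the first copy, the maximizer $y$ found above satisfies $\Phi(x)-\Phi'(x)\le\Psi'(y)-\Psi(y)$.
Thus $D(y)\ge D(x)$ and $V(y)<V(x)$.
A nonzero point of the second copy can be improved in the same way, using a maximizer for $(\Phi',\Psi')$.
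Among the maximizers of $D$ on a compact set $\{V\le v\}$, one with the least $V$ must therefore be an origin.
Hence $D\le0$ everywhere, and exchanging the two limits gives $D=0$.

It follows that $\varphi_r$ and $\psi_r$ converge as $r\to\infty$.
Their limits are homogeneous of degree two, because $\varphi_r(sx)=s^2\varphi_{rs}(x)$ and likewise for $\psi$.
By \eqref{plan}, $-\log\gamma^*(u)=H(u)+o(|u|^2)$, where
\begin{equation*}
H(x,y)=V_0(x)+V_T(y)+\Phi(x)+\Psi(y)-x\cdot y/T.
\end{equation*}
By \eqref{limit}, $H\ge\max\{V_0(x),V_T(y)\}\ge2c_0|u|^2$ for some $c_0>0$.
The logarithm in the statement is continuous in $u$ and equals $(2\eta-\eta^2)H(u)+o(|u|^2)$, which proves the lemma.
\end{proof}

For $s,t\in[T/4,3T/4]$, let $\Gamma_{s,t}$ be the law of
\begin{equation*}
(X,X')=\big(\ell_s(U)+\sigma_sG,\ \ell_t(U)+\sigma_tG'\big),
\end{equation*}
where $U\sim\gamma^*$ and $G,G'\sim\N(0,I_n)$ are independent.
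Let $m_0=\lceil\pi\sqrt N/2\rceil$, and call $m_0$ consecutive steps inside $[N/4,3N/4]$ a \emph{round}.

\begin{lemma}\label{lem:round}
(i) For every round $k,\dots,k+m_0$, there is a random sequence $X_k,\dots,X_{k+m_0}$ with the pair laws of $p^*$ and with $(X_k,X_{k+m_0})\sim\Gamma_{k\epsilon,(k+m_0)\epsilon}$.

(ii) There are $K,L\ge1$ and $\delta\in(0,1)$ such that, for all $s,t\in[T/4,3T/4]$ and all Borel sets $A,B$, with $a=\Pb(X\in A)$ and $b=\Pb(X'\in B)$,
\begin{align}
\Gamma_{s,t}(A\times B)&\ge (ab)^L/K,\label{low}\\
\Gamma_{s,t}(A\times B)&\le\min\Big\{\frac a4+Ka^\delta b,\ \frac b4+Kb^\delta a\Big\}.\label{up}
\end{align}
\end{lemma}
\begin{proof}
(i) At times $0<s<t<T$, a coordinate of the Brownian bridge has correlation $\cos\theta$, where
\begin{equation*}
\sin^2\theta=\frac{T(t-s)}{t(T-s)}\ge\frac{t-s}{T}.
\end{equation*}
Each step thus has $\theta\ge N^{-1/2}$, and Lemma~\ref{lem:rot} applies to a round.
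In \eqref{pstar}, replace the coordinates of $B_{l\epsilon}/\sigma_{l\epsilon}$, $k\le l\le k+m_0$, by independent copies of the resulting sequence, independent of $U$.

(ii) We may assume $a,b>0$.
Note that $3T/16\le\sigma_s^2,\sigma_t^2\le T/4$ and that $U$ has sub-Gaussian tails.
Hence $X$ and $X'$ have densities at most $C$ and tail probabilities at most $Ce^{-cr^2}$ at radius $r$.
Restricting to $|U|\le1$ shows that their joint density is at least $ce^{-C(|x|^2+|x'|^2)}$, and that each marginal density is at least $ce^{-C|x|^2}$.

The part of $A$ in a centered ball of squared radius $C\log(C/a)$ has probability at least $a/2$, and hence volume at least $ca$.
The same holds for $B$.
Integrating the joint density over these two parts gives \eqref{low}.

By symmetry, it suffices to prove the first bound in \eqref{up}.
Fix $g$ with $\Pb(|G'|>g)\le1/4$, let $r\ge0$, and split the event $\{X\in A,X'\in B\}$ into three parts.

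The part with $|G'|>g$ has probability at most $a/4$, since $G'$ is independent of $X$.

On the part with $|G'|\le g$ and $|U|\le r$, the point $X'$ lies in $B\cap\{|x|\le r+C\}$.
This set has volume at most $Ce^{C_1r^2}b$ for a constant $C_1>0$.
Given $(U,G)$, the density of $X'$ is at most $C$, so this part has probability at most $Ce^{C_1r^2}ab$.

For the part with $|G'|\le g$ and $|U|>r$, let $f(u,x)$ be the density of $(U,X')$.
If $|x-\ell_t(u)|\le\sigma_tg$, then Lemma~\ref{lem:tail} and $|\ell_t(u)|\le|u|$ give
\begin{equation*}
\log\frac{f((1-\eta)u,x)}{f(u,x)}\ge\Big(c_0\eta-\frac{\eta^2}{2\sigma_t^2}\Big)|u|^2-\frac{\eta g|u|}{\sigma_t}-C_\eta.
\end{equation*}
For a small fixed $\eta$, the right side is at least $c|u|^2-C$.
This part therefore has probability at most
\begin{equation*}
Ce^{-cr^2}\!\int_B\int f((1-\eta)u,x)\,\d u\,\d x=\frac{Ce^{-cr^2}b}{(1-\eta)^{2n}}.
\end{equation*}
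Choosing $r$ with $e^{C_1r^2}=a^{-1/2}$ proves \eqref{up}.
\end{proof}

\subsection{Moving One Component}

We now show that a fixed number of rounds can move any part of the mass onto any other part of the same size.
The argument is a max-flow min-cut duality in the style of Strassen~\cite{strassen}.

\begin{lemma}\label{lem:flow}
There is an integer $R=R(K,L,\delta)$ with the following property.
For $r=1,\dots,R$, let $\Gamma_r$ be a coupling of probability measures $\varrho_{r-1}$ and $\varrho_r$ that satisfies \eqref{low} and \eqref{up}.
Let $\kappa\le\varrho_0$ and $\kappa'\le\varrho_R$ be nonnegative measures of equal mass.
Then there are measures $0\le F_r\le\Gamma_r$ such that $F_1$ has first marginal $\kappa$, $F_R$ has second marginal $\kappa'$, and the second marginal of each $F_r$ is the first marginal of $F_{r+1}$.
\end{lemma}
\begin{proof}
The densities $\d F_r/\d\Gamma_r\in[0,1]$ form a weakly compact convex subset of $\prod_rL^2(\Gamma_r)$.
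The marginal constraints are continuous linear equations with values in $\prod_rL^2(\varrho_r)$.
By the separation theorem, they can be met if
\begin{equation*}
\int f_R\,\d\kappa'-\int f_0\,\d\kappa\le\sum_{r=1}^R\int\big(f_r(x')-f_{r-1}(x)\big)_+\d\Gamma_r
\end{equation*}
for all $f_r\in L^2(\varrho_r)$.
Since the masses are equal, each side is the integral over $\tau\in\R$ of the same expression for the indicators of $\{f_r>\tau\}$.
It therefore suffices to treat indicators of sets $A_0,\dots,A_R$.
Put $a_r=\varrho_r(A_r)$, $b_r=1-a_r$, and
\begin{equation*}
e_r=\Gamma_r(A_{r-1}^c\times A_r),\qquad o_r=\Gamma_r(A_{r-1}\times A_r^c).
\end{equation*}
The left side is $\kappa'(A_R)-\kappa(A_0)=\kappa(A_0^c)-\kappa'(A_R^c)$, which is at most $\min\{a_R,b_0\}$.
We will show that $\sum_re_r\ge\min\{a_R,b_0\}$.

Suppose not.
Since $a_r-a_{r-1}=e_r-o_r$, every $k\in\{0,\dots,R\}$ then satisfies
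\begin{equation}\label{cut}
\sum_{r\le k}e_r+\sum_{r>k}o_r<a_k,\qquad \sum_{r\le k}o_r+\sum_{r>k}e_r<b_k.
\end{equation}
In particular, $d=\min_k\min\{a_k,b_k\}$ is positive.
The system \eqref{cut} and the bounds \eqref{low}, \eqref{up} are unchanged if we complement all the sets, or reverse time.
We may thus assume that $d=a_k$ for some $k\le R/2$, so that
\begin{equation}\label{out}
\sum_{r>k}o_r<d.
\end{equation}
At most one of these terms exceeds $d/2$.
Hence there are $r_2>r_1\ge k$, with $r_2-r_1\ge(R-2)/4$, such that $o_r\le d/2$ for $r_1<r\le r_2$.
For these $r$,
\begin{equation*}
\Gamma_r(A_{r-1}\times A_r)\ge\frac{a_{r-1}}2,\qquad \Gamma_r(A_{r-1}^c\times A_r^c)\ge\frac{b_r}2.
\end{equation*}
The two bounds in \eqref{up} now give
\begin{equation*}
a_r\ge a_{r-1}^{1-\delta}/(4K),\qquad b_{r-1}\ge b_r^{1-\delta}/(4K).
\end{equation*}
Let $c_1=(4K)^{-1/\delta}$.
Iterating the first inequality forward and the second backward, we get
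\begin{equation*}
\min\{a_{r_1+l},\,b_{r_2-l}\}\ge c_1d^{(1-\delta)^l},\quad 0\le l\le r_2-r_1.
\end{equation*}
Choose an integer $l_0$ with $(1-\delta)^{l_0}\le1/(2L)$.
For $r_1+l_0<r\le r_2-l_0$, \eqref{low} yields
\begin{equation*}
o_r\ge(a_{r-1}b_r)^L/K\ge c_1^{2L}d/K.
\end{equation*}
This contradicts \eqref{out} once $(R-2)/4\ge2l_0+Kc_1^{-2L}$, a condition that does not involve $d$.
\end{proof}

\subsection{Attaining the Optimal Cost}

Applying Lemma~\ref{lem:flow} to one component at a time gives our main result.

\begin{theorem}\label{thm:exact}
Let $\rho_0,\rho_T$ satisfy Assumption~\ref{as}, as any two GMMs do.
There is a constant $C_*=C_*(\rho_0,\rho_T,T)$ such that the following holds for all decompositions \eqref{mix} and all
\begin{equation*}
N\ge C_*\max\{N_1,N_2\}^2.
\end{equation*}
There are Markov chains $p^{ij}$ from $\mu^i$ to $\nu^j$ whose mixture policy \eqref{policy} equals $p^*$ for every choice of weights $\lambda\in\Lambda$.
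In particular, this policy has cost $J^*$.
\end{theorem}
\begin{proof}
A \emph{splitting} on an interval of steps is a finite family of nonnegative measures $P_k^z$ on $\R^n\times\R^n$ such that $\sum_zP^z_k=p^*_{k,k+1}$ and the second marginal of $P_k^z$ is the first marginal of $P^z_{k+1}$.
Let $R$ be given by Lemma~\ref{lem:flow} for the constants of Lemma~\ref{lem:round}.

\emph{Claim.}
Let $p^*_{k'}=\sum_{z=1}^Z\kappa^z$, where $\kappa^z\ge0$ has mass $\omega_z>0$.
Let $k''=k'+(Z-1)Rm_0$, and suppose that $[k',k'']\subset[N/4,3N/4]$.
Then there is a splitting on $[k',k'']$ whose part $z$ starts from $\kappa^z$ and ends at $\omega_zp^*_{k''}$.

We use induction on $Z$, the case $Z=1$ being trivial.
Apply Lemma~\ref{lem:flow} to the first $R$ rounds, with $\kappa=\kappa^1$ and $\kappa'=\omega_1p^*_{k'+Rm_0}$.
In round $r$, take the law of the sequence in Lemma~\ref{lem:round}(i), and multiply it by $\d F_r/\d\Gamma_r$ evaluated at the two endpoints.
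Let $P^1_k$ be the consecutive pair marginals of these measures.
They satisfy $P_k^1\le p^*_{k,k+1}$, their shared marginals agree, and they lead from $\kappa$ to $\kappa'$.

The remainders $p^*_{k,k+1}-P^1_k$ also have matching marginals, and they start from $\sum_{z\ge2}\kappa^z$.
Disintegrate them into transition kernels, and propagate each $\kappa^z$, $z\ge2$, with these kernels.
This completes a splitting on the first $R$ rounds, at the end of which the parts $z\ge2$ add up to $(1-\omega_1)p^*_{k'+Rm_0}$.
On the remaining steps, set $P^1_k=\omega_1p^*_{k,k+1}$.
Divide the other parts by $1-\omega_1$, apply the induction hypothesis, and multiply back.
This proves the claim.
Since Lemma~\ref{lem:flow} is symmetric in time, the claim also holds with time reversed.

Let $k_*=\lfloor N/2\rfloor$ and $C_*=144R^2$.
As $m_0\le3\sqrt N$, both $k_*-(N_1-1)Rm_0$ and $k_*+(N_2-1)Rm_0$ lie in $[N/4,3N/4]$.
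Propagate the measures $\alpha^i\mu^i$ with the kernels of $p^*$ up to the first of these times, and then apply the claim.
We obtain a splitting $(P^i_k)$ on $[0,k_*]$ from $\alpha^i\mu^i$ to $\alpha^ip^*_{k_*}$.
The same argument in reverse time gives a splitting $(\bar P^j_k)$ on $[k_*,N]$ from $\beta^jp^*_{k_*}$ to $\beta^j\nu^j$.
Define
\begin{equation*}
p^{ij}_{k,k+1}=\begin{cases}P^i_k/\alpha^i,&k<k_*,\\ \bar P^j_k/\beta^j,&k\ge k_*.\end{cases}
\end{equation*}
Both halves have the marginal $p^*_{k_*}$ at step $k_*$, so these pair laws determine a Markov chain from $\mu^i$ to $\nu^j$.
They have densities, being dominated by multiples of $p^*_{k,k+1}$.
For any $\lambda\in\Lambda$, the row sums give $\sum_{ij}\lambda_{ij}p^{ij}_{k,k+1}=p^*_{k,k+1}$ for $k<k_*$, and the column sums give the same for $k\ge k_*$.
By \eqref{pairs}, the mixture policy and $p^*$ are Markov chains with the same pair laws, so they coincide.
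\end{proof}

\section{Mixtures of Gaussian Chains}

In this section the components $\mu^i,\nu^j$ are Gaussian, with covariances $\Sigma_0^i,\Sigma_T^j$ whose eigenvalues lie in $[\sigma_-^2,\sigma_+^2]$, where $\sigma_->0$.
Constants may depend on these data and on $T$.
A \emph{Gaussian chain} is a Markov chain with a jointly Gaussian law, so its transitions are affine maps plus Gaussian noise.

\subsection{An Explicit Policy}

Assume that $N\ge\max\{T/\sigma_-^2,\,144\sigma_+^2/T\}$, and set
\begin{equation*}
m=\big\lceil\pi\sigma_+/(2\sqrt\epsilon)\big\rceil,\quad \tau=m\epsilon,\quad T'=T-2\tau.
\end{equation*}
Then $\epsilon\le\sigma_-^2$ and $\tau\le3\sigma_+\sqrt\epsilon\le T/4$.
Each of our chains contracts to a waypoint in $m$ steps, travels to a second waypoint, and expands in the last $m$ steps.

In an eigendirection of $\Sigma_0^i$ with eigenvalue $v$, apply Lemma~\ref{lem:rot} with $m$ equal angles $\theta=\arcsin\sqrt{\epsilon/v}\ge\sqrt\epsilon/\sigma_+$.
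Doing so independently in all directions, then scaling and adding the mean, gives a Gaussian sequence $\zeta^i_0,\dots,\zeta^i_m$.
Every $\zeta_k^i$ has law $\mu^i$, and $\zeta^i_0$ is independent of $\zeta^i_m$.
The matrices $D_k^i=\mathrm{Cov}(\zeta_k^i,\zeta_m^i)(\Sigma_0^i)^{-1}$ have norm at most one, with $D_0^i=0$ and $D_m^i=I_n$.
Define $\bar\zeta^j_k$ and $\bar D_k^j$ in the same way for $\nu^j$.

For $y,y'\in\R^n$, let $X^{ij}(y,y')$ be the Gaussian sequence with
\begin{equation*}
X^{ij}_k=\zeta_k^i+D_k^i(y-\zeta_m^i),\quad X^{ij}_{N-k}=\bar\zeta_k^j+\bar D_k^j(y'-\bar\zeta_m^j)
\end{equation*}
for $0\le k\le m$, which follows the bridge of $q$ from $y$ to $y'$ between steps $m$ and $N-m$.
The three pieces use independent noise.
For all $y,y'$, the sequence starts with law $\mu^i$ and ends with law $\nu^j$.

To select the waypoints, let $Q(y)$ be a nearest point of $N^{-5}\mathbb Z^n$ if $|y|\le\log N$, and let $Q(y)=0$ otherwise.
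Let $\hat\rho_0,\hat\rho_T,\hat\mu^i,\hat\nu^j$ be the images under $Q$, and discard points of zero mass.
Solve
\begin{equation}\label{sink}
\min_{\hat\gamma}\ \sum_{y,y'}\hat\gamma(y,y')\Big[\frac{|y-y'|^2}{2T'}+\log\frac{\hat\gamma(y,y')}{\hat\rho_0(y)\hat\rho_T(y')}\Big]
\end{equation}
over the couplings of $\hat\rho_0,\hat\rho_T$.
This is a finite convex program, solved by Sinkhorn scaling~\cite{cuturi}.
For $z=(i,j,y,y')$, use its solution to define
\begin{equation}\label{weights}
\omega_z=\hat\gamma(y,y')\,\frac{\alpha^i\hat\mu^i(y)}{\hat\rho_0(y)}\,\frac{\beta^j\hat\nu^j(y')}{\hat\rho_T(y')}.
\end{equation}
Finally, let $p^z$ be the Gaussian chain with the pair laws of $X^{ij}_k(y,y')+N^{-5/2}G_k$, where $G_0=G_N=0$ and the other $G_k$ are independent standard Gaussian vectors.

To control the discretization error, we use a variant of the entropy continuity bounds of Polyanskiy and Wu~\cite{pw}.
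Call a random vector in $\R^d$ \emph{$v$-smooth} if its law is a convolution with $\N(0,vI_d)$.

\begin{lemma}\label{lem:ent}
If $A$ is square integrable and $v$-smooth, and $\|A'-A\|_2\le\Delta$, then
\begin{equation*}
h(A')\le h(A)+\Delta\sqrt{d/v}+\Delta^2/(2v).
\end{equation*}
\end{lemma}
\begin{proof}
Let $f$ be the density of $A$, and let $\sqrt v\,G$ be its Gaussian summand.
Then $\nabla\log f(A)=-\E[G|A]/\sqrt v$ and $\nabla^2\log f(A)=(\mathrm{Cov}(G|A)-I_d)/v$.
Hence $\|\nabla\log f(A)\|_2^2\le d/v$ and $-\nabla^2\log f\preceq I_d/v$.
Now expand the right side of $h(A')\le-\E\log f(A')$ around $A$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\rho_0,\rho_T$ be GMMs, and let $N\ge\max\{T/\sigma_-^2,144\sigma_+^2/T\}$.
The mixture policy $p$ of the Gaussian chains $p^z$ with weights \eqref{weights} is feasible, uses at most $CN^{11n}$ chains, and satisfies
\begin{equation}\label{new}
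J(p)\le J^*+3\sigma_+\sqrt{\frac TN}\Big(\frac{2M}{T^2}+\frac{\mathcal I}{2}\Big)+\frac CN,
\end{equation}
where $M=\iint|x-y|^2\rho_0(x)\rho_T(y)\,\d x\,\d y$ and
\begin{equation*}
\mathcal I=\sum_i\alpha^i\,\tr\big((\Sigma_0^i)^{-1}\big)+\sum_j\beta^j\,\tr\big((\Sigma_T^j)^{-1}\big).
\end{equation*}
\end{theorem}
\begin{proof}
Each $p^z$ goes from $\mu^i$ to $\nu^j$.
The weights with a given $i$ sum to $\alpha^i$, and those with a given $j$ sum to $\beta^j$, so $p$ is feasible.
The map $Q$ takes at most $C(N^5\log N)^n$ values, which gives the count.

Draw a pair of grid points from $\hat\gamma$.
Then draw $Y$ and $Y'$ independently from $\rho_0$ and $\rho_T$, conditioned on the corresponding cells of $Q$.
Their joint law $\gamma$ is a coupling of $\rho_0,\rho_T$, as in the block approximation of~\cite{cdps}.
Given $(Y,Y')$, draw labels $\mathsf i,\mathsf j$ independently, with probabilities $\alpha^i\mu^i(Y)/\rho_0(Y)$ and $\beta^j\nu^j(Y')/\rho_T(Y')$.
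Then $(\mathsf i,\mathsf j,Q(Y),Q(Y'))$ has law $\omega$.
Using common noise that is independent of these draws, set
\begin{align*}
X_k&=X_k^{\mathsf{ij}}(Y,Y'),\qquad \tilde X_k=X_k+N^{-5/2}G_k,\\
\hat X_k&=X_k^{\mathsf{ij}}(Q(Y),Q(Y'))+N^{-5/2}G_k.
\end{align*}
For a random sequence $X$, define the cost of step $k$ by
\begin{equation*}
J_k(X)=\E\,\KL\big(\mathrm{Law}(X_{k+1}|X_k)\,\|\,\N(X_k,\epsilon I_n)\big).
\end{equation*}
By convexity, conditioning on further variables can only increase this quantity.
By \eqref{pairs}, $J(p)=\sum_kJ_k(\hat X)$.

\emph{Step 1: the cost of $X$.}
Given $\mathsf i=i$, we have $Y\sim\mu^i$, so $(X_0,\dots,X_m)$ has the law of $\zeta^i$.
In a direction with eigenvalue $v$, a step of $\zeta^i$ has conditional variance $v\sin^2\theta=\epsilon$.
Its cost is
\begin{equation*}
\frac{(1-\cos\theta)^2v}{2\epsilon}\le\frac{v\sin^4\theta}{2\epsilon}=\frac{\epsilon}{2v}.
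\end{equation*}
The pair laws of $\bar\zeta^j$ are symmetric, so the same bound applies to the last $m$ steps, given $\mathsf j$.
These $2m$ steps cost at most $\tau\mathcal I/2$ in total.

In the middle steps, condition on $X_m,\dots,X_k$.
By the chain rule, their total cost is at most $S_{T'}(\gamma)$.
Under either boundary law, $Q$ changes its argument by at most $CN^{-5}$ in $L^2$, and so changes the quadratic term of any coupling by at most $CN^{-5}$.
By construction, $\gamma$ and $\hat\gamma$ have the same mutual information.
The image of $\gamma^*$ under $(Q,Q)$ is feasible in \eqref{sink}, and its mutual information is at most that of $\gamma^*$.
Therefore
\begin{equation*}
S_{T'}(\gamma)\le S_{T'}(\gamma^*)+CN^{-5}.
\end{equation*}
Comparing $\gamma^*$ with the product coupling gives $\int|x-y|^2\d\gamma^*\le M$.
Since $T/2\le T'\le T$,
\begin{equation*}
S_{T'}(\gamma^*)\le J^*+\frac M2\Big(\frac1{T'}-\frac1T\Big)\le J^*+\frac{2M\tau}{T^2}.
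\end{equation*}
Thus $\sum_kJ_k(X)$ is bounded by the right side of \eqref{new}.

\emph{Step 2: from $X$ to $\hat X$.}
It remains to show that $J_k(\hat X)\le J_k(X)+CN^{-2}$.
We have $\|\hat X_k-\tilde X_k\|_2\le CN^{-5}$, $\|\hat X_k-X_k\|_2\le CN^{-5/2}$, and
\begin{multline*}
J_k(X)=\frac{\|X_{k+1}-X_k\|_2^2}{2\epsilon}+\frac n2\log(2\pi\epsilon)\\+h(X_k)-h(X_k,X_{k+1}).
\end{multline*}
Since $\|X_{k+1}-X_k\|_2\le CN^{-1/2}$, the quadratic term changes by at most $CN^{-2}$.
Each $X_k$ is $(\epsilon/2)$-smooth, because it either has law $\rho_0$ or $\rho_T$, or contains bridge noise of variance at least $\epsilon/2$.
Lemma~\ref{lem:ent} gives $h(\hat X_k)\le h(X_k)+CN^{-2}$.

Given $z$, the pair $(\hat X_k,\hat X_{k+1})$ is Gaussian with covariance at least $cN^{-5}I_{2n}$.
For interior pairs, this is due to the added noise.
For the first pair, the conditional variance of $u\cdot\hat X_0+w\cdot\hat X_1$ is at least
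\begin{equation*}
(\sigma_-|u|-\sigma_+|w|)_+^2+N^{-5}|w|^2\ge cN^{-5}(|u|^2+|w|^2),
\end{equation*}
and the last pair is symmetric.
Every such pair is therefore $cN^{-5}$-smooth.
Adding independent noise does not decrease entropy, so Lemma~\ref{lem:ent} gives
\begin{align*}
h(X_k,X_{k+1})&\le h(\tilde X_k,\tilde X_{k+1})\\&\le h(\hat X_k,\hat X_{k+1})+CN^{-5/2}.
\end{align*}
Summing the three estimates over $k$ completes the proof.
\end{proof}

Whenever the minimum of \eqref{old} over $\Lambda$ exceeds $J^*$, the bound \eqref{new} is strictly smaller for all large $N$.

\subsection{Optimality of the Exponent}

During the first $o(\sqrt N)$ steps, a policy of small excess cost cannot move most of its Gaussian chains far from their initial laws.
Its marginals can then change only by terms that are nearly polynomial multiples of the $\mu^i$.
This leads to a lower bound.

\begin{theorem}\label{thm:lower}
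Let $\rho_0,\rho_T$ be GMMs, and suppose that $\nabla\cdot(\rho_0\nabla\varphi)$ is not of the form $\sum_iP_i\mu^i$ with polynomials $P_i$.
This holds whenever $N_1=1$ and $\rho_T$ is not Gaussian.

(i) For each $\eta\in(0,1/2)$ there is $c_\eta>0$ such that, for all large $N$, every feasible mixture policy of finitely many Gaussian chains satisfies
\begin{equation*}
J(p)\ge J^*+c_\eta N^{-1/2-\eta}.
\end{equation*}

(ii) There is $c>0$ such that, for all large $N$ and all $\lambda\in\Lambda$, the mixture policy of the component SBs satisfies $J(p)\ge J^*+c$.
\end{theorem}
\begin{proof}
We first check the sufficient condition.
Let $N_1=1$, and suppose that $\rho_0^{-1}\nabla\cdot(\rho_0\nabla\varphi)$ is a polynomial.
The Hermite polynomials of $\rho_0$, in its principal axes, are eigenfunctions of this operator, and only the constant one has eigenvalue zero.
Integration by parts, justified by the growth of $\varphi$ and $\nabla\varphi$, shows that $\varphi$ has finitely many nonzero Hermite coefficients.
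It is thus a polynomial, of degree at most two.
Under $\gamma^*$,
\begin{equation}\label{mgf}
\E\big[e^{w\cdot Y'/T}\,\big|\,Y=x\big]=e^{\varphi(x+w)-\varphi(x)}.
\end{equation}
Hence $Y'$ is an affine function of $Y$ plus independent Gaussian noise, and $\rho_T$ is Gaussian.

\emph{Step 1: a test function.}
Fix $\eta\in(0,1/2)$ and an integer $d>1/\eta$.
Constants may now depend on $\eta$.
By the hypothesis and linear algebra, there is $\chi\in C_c^\infty(\R^n)$ such that
\begin{equation}\label{test}
\int\nabla\chi\cdot\nabla\varphi\,\rho_0\,\d x=1,\qquad\int\chi P\mu^i\,\d x=0
\end{equation}
for all $i$ and all polynomials $P$ of degree at most $2d$.
A derivative of order $l$ of a Gaussian density in its mean and covariance is that density times a polynomial of degree at most $2l$.
The integral of $\chi$ against a Gaussian law $g$ therefore vanishes to order $d$ at $g=\mu^i$.
Near $\mu^i$, the mean and covariance of $g$ differ from those of $\mu^i$ by at most $CW_2(g,\mu^i)$, where $W_2$ is the Wasserstein distance.
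As $\chi$ is bounded, all Gaussian laws $g$ satisfy
\begin{equation}\label{flat}
\Big|\int\chi\,\d g\Big|\le C\min\{1,W_2(g,\mu^i)\}^d.
\end{equation}

\emph{Step 2: comparison with the bridge.}
Let $t=k\epsilon>0$.
By \eqref{pstar} and Taylor's formula,
\begin{multline*}
\E_{p^*}\chi(x_k)=\E\chi(Y)+\frac tT\,\E[\nabla\chi(Y)\cdot(Y'-Y)]\\+\frac{\sigma_t^2}2\,\E\,\tr\nabla^2\chi(Y)+O(t^{3/2}).
\end{multline*}
By \eqref{test} and integration by parts, $\chi(Y)$, $Y\cdot\nabla\chi(Y)$, and $\tr\nabla^2\chi(Y)$ have mean zero.
By \eqref{mgf}, $\E[Y'|Y]=T\nabla\varphi(Y)$.
Thus $\E_{p^*}\chi(x_k)=t+O(t^{3/2})$.

Let $p$ be feasible, with $\mathcal E=J(p)-J^*$ finite.
By \eqref{pyth} and the Donsker--Varadhan inequality,
\begin{equation}\label{dv}
\E_p\,\xi\le\mathcal E+\log\E_{p^*}e^{\xi}
\end{equation}
for every function $\xi$ of the path that is bounded below.
By \eqref{pstar}, there is $c_2>0$ such that
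\begin{equation}\label{subg}
\E_{p^*}\exp\Big(\frac{2c_2|x_{l'}-x_l|^2}{(l'-l)\epsilon}\Big)\le2,\qquad l<l'.
\end{equation}
Since $\chi$ is Lipschitz, $\xi=(\chi(x_k)-\chi(x_0))/\sqrt t$ is sub-Gaussian under $p^*$, with a constant independent of $k$ and $N$.
Applying \eqref{dv} to real multiples of $\xi$ and optimizing gives $|\E_p\xi-\E_{p^*}\xi|\le C\sqrt{\mathcal E}$.
Consequently,
\begin{equation}\label{key}
t\le|\E_p\chi(x_k)|+C\sqrt{t\mathcal E}+Ct^{3/2}.
\end{equation}

\emph{Step 3: proof of (i).}
Let $p$ be the mixture policy of Gaussian chains $p^z$ with weights $\omega_z>0$.
Distinct Gaussian densities are linearly independent~\cite{ys}, so each $p^z_0$ is one of the $\mu^i$.
Take $k=\lfloor N^{1/2-\eta}\rfloor$.
Let $\xi_l=|x_{l+1}-x_l|^2/\epsilon$ when this ratio exceeds $\log^2N$, and $\xi_l=0$ otherwise.
By \eqref{dv} and \eqref{subg},
\begin{equation*}
c_2\,\E_p\xi_l\le\mathcal E+2e^{-c_2\log^2N}\le\mathcal E+C/N.
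\end{equation*}
The triangle inequality in $L^2(p^z)$ gives
\begin{equation*}
W_2(p_k^z,p_0^z)\le k\sqrt\epsilon\log N+\Delta_z,\quad \Delta_z=\sum_{l<k}\sqrt{\epsilon\,\E_{p^z}\xi_l}.
\end{equation*}
By the Cauchy--Schwarz inequality, \eqref{pairs}, and $\epsilon k^2\le T$,
\begin{equation*}
\sum_z\omega_z\Delta_z^2\le\epsilon k\sum_{l<k}\E_p\xi_l\le C(\mathcal E+1/N).
\end{equation*}
We now use \eqref{flat} and the inequality $\min\{1,a+b\}^d\le2^d(a^d+b^2)$ for $a,b\ge0$, and obtain
\begin{equation*}
|\E_p\chi(x_k)|\le C(N^{-\eta}\log N)^d+C(\mathcal E+1/N).
\end{equation*}
Here $t$ is of order $N^{-1/2-\eta}$, so $(N^{-\eta}\log N)^d$, $1/N$, and $t^{3/2}$ are all $o(t)$.
For large $N$, \eqref{key} becomes $t/2\le C\mathcal E+C\sqrt{t\mathcal E}$, which forces $\mathcal E\ge ct$.

\emph{Step 4: proof of (ii).}
By \eqref{pstar} applied to a pair of components, the marginal of their SB at time $t$ is Gaussian, with mean and covariance that are polynomials in $t$ independent of $N$.
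Step~1 then gives $|\E_p\chi(x_k)|\le Ct^2$, uniformly in $\lambda$.
Fix a small $t_0>0$.
For large $N$ there is a grid time $t\in[t_0/2,t_0]$, and \eqref{key} gives $\mathcal E\ge ct_0$.
\end{proof}

\section{Connections with Earlier Work}

\subsection{Labeled and Unlabeled Costs}

Let $(Z,x_k,x_{k+1})$ have the law $\lambda_{ij}p^{ij}_{k,k+1}$, where $Z=(i,j)$.
The chain rule for relative entropy gives
\begin{equation}\label{identity}
\sum_{ij}\lambda_{ij}J(p^{ij})=J(p)+\sum_{k=0}^{N-1}\MI(Z;x_{k+1}|x_k),
\end{equation}
a stepwise analogue of the projection identity of~\cite{ganguly}.
The proof of \eqref{old}, and the optimality results of~\cite[Theorem~1]{ganguly} and~\cite[Proposition~3.1]{delmoral}, minimize the labeled cost on the left.
Our chains have a larger labeled cost, but the increase goes into the information terms, which the policy does not pay.

Each information term is at most $\log(N_1N_2)$.
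With one chain per pair, every mixture policy therefore satisfies
\begin{equation}\label{need}
J(p)\ge\sum_{ij}\lambda_{ij}J_{ij}^{\mathrm{SB}}-N\log(N_1N_2).
\end{equation}
Some lower bound on $N$ is thus necessary in Theorem~\ref{thm:exact}.

\subsection{Other Ways of Reducing the Gap}

The closest analysis of the gap is that of Huang~\cite{huang}, in continuous time.
It includes a feasible coupling, obtained by cutting the components, whose error vanishes as their separation grows.
It also gives convergent lower bounds on $J^*$ from mixture potentials, whose associated processes need not meet the terminal constraint.
Theorems~\ref{thm:exact} and~\ref{thm:upper} hold for fixed mixtures with any overlap, and keep both exact feasibility and the form \eqref{policy}.
Combining a discrete entropic plan with reference bridges, as in the middle phase of Theorem~\ref{thm:upper}, is also the basis of the estimator in~\cite{pnw}.
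The first and last phases are what let each Gaussian chain meet the prescribed components exactly.

\subsection{Lifted Markov Chains}

The idea that a hidden variable can speed up mixing while preserving the flow across every edge comes from the theory of lifted Markov chains~\cite{dhn,clp,ats}.
Flow arguments and the square-root speedup are both familiar there.
The bounds \eqref{low} and \eqref{up} are modeled on the two-set forms of reverse and ordinary hypercontractivity~\cite{morss}.
Lemma~\ref{lem:flow} uses the two bounds together to obtain exact transport in finitely many steps on an unbounded space.

\section{An Example}

Let $n=T=1$, $\rho_0=\N(0,1)$, and $\rho_T=\frac12\N(-s,1)+\frac12\N(s,1)$, with $s>0$.
Each component bridge shifts the mean by $s$, so the right side of \eqref{old} is at least $s^2/2$.
The coupling $Y'=s\,\mathrm{sign}(Y)+G$, with $G\sim\N(0,1)$ independent of $Y$, shows that
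\begin{equation*}
J^*\le\tfrac12\E(s-|Y|)^2=\tfrac12s^2-s\sqrt{2/\pi}+\tfrac12.
\end{equation*}
The bound \eqref{old} therefore exceeds $J^*$ by at least $s\sqrt{2/\pi}-1/2$, for every $N$.
By Theorem~\ref{thm:lower}(ii), the actual cost of that policy also stays bounded away from $J^*$ as $N$ grows.

Here $M=s^2+2$ and $\mathcal I=2$.
For $N\ge144$, the policy of Theorem~\ref{thm:upper} has excess cost at most $(6s^2+15)/\sqrt N+C/N$, where $C$ depends on $s$.
By Theorem~\ref{thm:exact}, two chains suffice for zero excess cost once $N$ is large.
By \eqref{need}, this requires $N\log2\ge s\sqrt{2/\pi}-1/2$, so no threshold works for all mixtures.

\section{Conclusions}

For GMM boundary distributions and a Gaussian random walk reference of fixed total variance, the policy family of~\cite{rlt} contains the exact Schr\"odinger bridge on every sufficiently fine time grid.
With finitely many Gaussian chains, the best excess cost is $O(N^{-1/2})$, and it is $N^{-1/2+o(1)}$ under the hypothesis of Theorem~\ref{thm:lower}.
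Our threshold for exactness rests on a compactness argument and is not explicit, and our Gaussian construction uses a number of chains that is exponential in the dimension.
We have not treated other reference processes, or the minimum-effort density steering problem of~\cite{rlt}.

\end{document}
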